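# Network Peer Effects in Short Panels: What Can and Cannot Be Learned without Network Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recovering an unobserved network among $N$ agents from their outcomes takes a number of periods $T$ at least of order $\log N$. We determine what shorter panels reveal, in a linear peer effects model with latent factors. The answer is the *pair profile*, the histogram of the $2\times2$ covariance matrices that the network generates for pairs of agents. For sparse networks, the profile can be estimated consistently as soon as $N$ and $T$ grow, however slowly, with no condition on the strength of the factors. Conversely, with Gaussian shocks and $T\le\epsilon\log N$, any two networks with the same profile generate panels that are, up to the agents' labels, within total variation distance $N^{-a}$. Key players and connectivity therefore cannot be detected. The network's contribution to aggregate variance can still be separated from common shocks. We show that its minimax rate is $(T\log T)^{-(1-q)/2}$, where $q<1$ measures sparsity.

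## 1 Introduction

Peer effects travel through networks that researchers rarely observe. A recent literature responds by inferring the network from panel data (Manresa, 2016; Battaglini et al., 2021; de Paula, Rasul and Souza, 2025). Griffith and Peng (2021) take on a particularly demanding version of the problem. Only outcomes are observed, and they move together both because of the network and because of latent common factors.

These methods need long panels. The main simulations of Griffith and Peng use a million periods, and with ten periods their estimated links are hardly better than random. They leave short panels to future work. No algorithm can close this gap entirely, since even a network of disjoint pairs takes order $\log N$ periods to reconstruct (see Jiao, Wu and Xu, 2025, Section 2.5).

The links, however, are seldom the final object of interest. Applied work asks whether peer effects exist, how much they amplify shocks, and whether there are key players. We determine which questions of this kind a panel can answer when it is too short to reveal the links.

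For each pair of agents, record the two variances and the covariance that the network generates, and then discard the agents' names. We call the resulting list the pair profile. Our main result has two parts. First, the profile can be estimated whenever $\min(N,T)\to\infty$, whatever the factors are. Second, nothing else can be learned: below a constant multiple of $\log N$ periods, networks with the same profile are statistically indistinguishable. For standardized outcomes, this gives a necessary and sufficient condition for an arbitrary feature of the network to be learnable.

One learnable feature is the variance of the average outcome that is due to the network. Glaeser, Sacerdote and Scheinkman (1996) proposed excess variance as a measure of social interactions. Its well-known weakness is that common shocks also produce it (Manski, 1993). We separate the two sources without data on networks, groups or covariates, and we find the minimax rate for doing so.

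Existing approaches need either more information or more periods. Graham (2008) and Rose (2017) use variance restrictions with known groups or networks. Lewbel, Qu and Tang (2023) use covariates and many groups. Boot and Juodis (2026) test for peer effects in short panels with an unknown network, using instruments. Thresholding methods for sparse covariance matrices and their functionals need $T$ to exceed a multiple of $\log N$ (Fan, Liao and Mincheva, 2013; Fan, Rigollet and Wang, 2015).

The closest precedent for our converse is the broken sample problem (Bai and Hsing, 2005; Jiao, Wu and Xu, 2025), which tests a hidden matching against independence. That work shows that detection is easier than recovery, and that the relevant information lies in the Gaussian fluctuations of empirical distributions. We compare two arbitrary dependence structures. Han and Niles-Weed (2024) bound distances between shuffled samples of independent variables. Their general constants are exponential in a channel capacity that is here itself exponential in $T$.

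Our proofs borrow several ideas. Polynomial approximation paired with moment matching comes from Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Wu and Yang (2016). Products over distinct observations are a standard way to estimate sums of squared covariances (Chen and Qin, 2010). Hiding one observation in a shuffled sample goes back to Hannan and Robbins (1955) and is central in privacy (Balle et al., 2019). Our central limit step follows Chatterjee (2009), and our discretization is a cubature analogue of the Gaussian convolution device of Peikert (2010).

Section 2 sets out the model and Section 3 gives the main result. Section 4 treats nonnegative effects and covariates, Section 5 gives the minimax rate, and Section 6 discusses limitations. Proofs are in Appendix A.

## 2 Model Set-up

### 2.1 Base

As in Griffith and Peng (2021), the vector of outcomes in period $t$ satisfies

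$$y_t=\Gamma y_t+\eta f_t+u_t,\qquad t=1,\dots,T. \tag{1}$$

Here $\Gamma$ is the unknown $N\times N$ matrix of peer effects. Let $M=(I-\Gamma)^{-1}$. We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm. For a matrix $B$, let $[B]_q$ be the largest row or column sum of the numbers $|B_{ij}|^q$. For $q\le1$ this quantity is subadditive and submultiplicative.

**Assumption 1.** For given constants $q\in(0,1)$ and $S\ge3$:

[1] $\Gamma$ has zero diagonal and spectral radius below one.

[2] $[M]_q\le S$ and $\|I-\Gamma\|\le S$.

[3] The $u_{it}$ are independent, with mean zero, variance $\sigma_i^2\in[1/S,S]$ and $\mathbb Eu_{it}^4\le S\sigma_i^4$.

Links may be directed, weighted, signed and reciprocal. For example, let $\Gamma=\beta A$ with $|\beta|<1$, where $A$ is a row-normalized undirected network of maximum degree $d$. Each row and column of $A^n$ has at most $d^n$ nonzero entries, with sum at most $d$. Hölder's inequality gives $[\Gamma^n]_q\le d^q(|\beta|^qd^{1-q})^n$, so [2] holds for $q$ near one and a suitable $S$.

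### 2.2 Latent Factor Structure

**Assumption 2.** The number of factors is at most a known constant $R$, and $(\eta,f_1,\dots,f_T)$ is independent of the shocks.

Factors may be strong, weak, trending or confined to a few agents. Individual fixed effects and time effects each count as one factor.

### 2.3 What is Observed

The researcher sees only the $N\times T$ panel

$$Y=L+E, \tag{2}$$

where $L$ has rank at most $R$ and $E$ has independent columns $e_t=Mu_t$. The *network covariance* is

$$\Sigma=\operatorname{Var}(e_t)=MUM',\qquad U=\operatorname{diag}(\sigma_i^2).$$

We write $v_i=\Sigma_{ii}$. Under Assumption 1, $[\Sigma]_q\le S^3$, and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$ with $\kappa=S^{1+2/q}$. The letter $C$ denotes constants that depend only on $(q,S,R)$.

### 2.4 Key Players: A Simple Example

Suppose some agents are leaders, with $y_{it}=u_{it}$, and each follower has $y_{it}=\rho y_{jt}+u_{it}$, where $j$ is her leader and $0<\rho<1$. Scale the shocks so that all outcomes have variance one. For $m\ge3$, compare two communities.

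- Community I has one leader with $m$ followers, and $m(m-2)$ leaders with one follower each.
- Community II has $\binom m2$ leaders with two followers each, and $\binom{m-1}2$ isolated agents.

Each has $(m-1)(2m-1)$ members. Each has $m(m-1)$ pairs with covariance $\rho$ and $\binom m2$ pairs with covariance $\rho^2$, and all other covariances are zero.

Now let the population consist of many copies of one community, with membership unobserved. When $T$ is a large multiple of $\log N$, thresholding the sample covariances reveals which community it is. We will see that when $T$ is a small multiple of $\log N$ and shocks are Gaussian, no test does appreciably better than a coin toss. Yet $\rho$ and the number of links per agent can be estimated with far fewer periods.

A leader and a single follower generate the same covariance when their roles are exchanged. So $\Sigma$ does not determine $\Gamma$ without further restrictions, contrary to Proposition 1 of Griffith and Peng (2021). We use their model but none of their identification results.

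## 3 Identification in Short Panels

### 3.1 Definitions

**Definition 1.** The *pair profile* of $\Sigma$ is the multiset of the $N^2$ triples $(\Sigma_{ii},\Sigma_{jj},\Sigma_{ij})$. A *profile statistic* is a quantity

$$\psi_g(\Sigma)=\frac1N\sum_{i,j}\Sigma_{ij}\,g(\Sigma_{ii},\Sigma_{jj},\Sigma_{ij}),\qquad g\text{ continuous}.$$

Since $\Sigma$ is positive definite, a triple has three equal entries only when $i=j$. The profile therefore contains the list of variances. For given $N$, the profile and the collection of all profile statistics determine each other.

The leading examples are the power sums

$$\mu_k(\Sigma)=\frac1N\sum_{i,j}\Sigma_{ij}^k .$$

We call $\mu_1=N\operatorname{Var}(N^{-1}\sum_ie_{it})$ the *aggregate variance*.

**Definition 2.** A real-valued feature of $(\Gamma,U)$ is *learnable* on a class of networks if some estimator converges to it in probability as $\min(N,T)\to\infty$. The convergence must be uniform over the class and over all shocks and factors allowed by Assumptions 1 and 2.

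No relation between $N$ and $T$ is imposed.

**Definition 3.** $\mathbb P_\Sigma$ is the law of an $N\times T$ matrix with independent $N(0,\Sigma)$ columns, after its rows are permuted uniformly at random.

The random permutation describes a researcher for whom labels carry no information about position in the network.

### 3.2 Removing the Factors

Fix $k\ge2$, weights $w_i\in[-1,1]$, and $k$ disjoint blocks of $b\ge\max(4R,2)$ periods each. Let $Y_i^{(l)}\in\mathbb R^b$ be agent $i$'s outcomes in block $l$, and form the array

$$Z(Y)=N^{-1/2}\sum_iw_i\,Y_i^{(1)}\otimes\cdots\otimes Y_i^{(k)} .$$

Without factors, each of its $b^k$ entries has mean zero and variance $\mu_k^w=N^{-1}\sum_{i,j}w_iw_j\Sigma_{ij}^k$. To remove the factors without estimating them, set

$$\hat\mu_k^w=\min\Big\{\kappa^k,\ \min_{V_1,\dots,V_k}\ \max_{W_l\subset V_l}\ \frac{|P_WZ(Y)|^2}{(b-2R)^k}\Big\}. \tag{3}$$

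The subspaces $V_l\subset\mathbb R^b$ have dimension $b-R$, the $W_l$ have dimension $b-2R$, and $P_W$ is the orthogonal projection onto $W_1\otimes\cdots\otimes W_k$. We omit $w$ when all weights equal one.

**Lemma 1.** Under Assumptions 1 and 2, for nonrandom weights,

$$\mathbb E|\hat\mu_k^w-\mu_k^w|\le C^k\big(b^{-k/2}\log b+b^{3k/2}N^{-1/6}\big).$$

The search over subspaces uses about $kRb$ degrees of freedom, while the array has $b^k$ entries. The search is therefore harmless when $k\ge2$. When $k=1$ it can absorb the whole array, which is why common shocks confound excess variance. Sparsity lets us recover the lost first power sum from the others.

**Lemma 2.** For odd $K\ge3$ there are coefficients with $|\pi_k|\le K^{k-1}/k!$ such that, under Assumption 1,

$$\Big|\mu_1-\sum_{k=2}^K\pi_k\mu_k\Big|\le CK^{q-1}.$$

### 3.3 Forgetting the Labels

An unlabeled panel is a cloud of $N$ points in $\mathbb R^T$. When $T$ is small the cloud is dense. Its fluctuations are then nearly Gaussian, with a covariance that is a sum over pairs of agents. This suggests that only the profile matters. A central limit theorem is not enough to prove it, because a test could use the fine structure of the cloud, or its thin edges where individual agents stand out. The following lemmas rule this out.

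Here we assume only that the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, and constants depend only on $\kappa$. Lemmas 3–5 concern sequences with $N\to\infty$ and $T=o(\log N)$. We write $A\lesssim B$ for $A\le N^{o(1)}B$, uniformly in all indices. Let $\phi_v$ be the $N(0,vI_T)$ density, and put

$$s=\frac1{4\kappa},\qquad r=4\sqrt{\kappa\log N}.$$

**Lemma 3.** There are a finite set $\mathcal C$ of points of $\mathbb R^T$ of norm at most $2r$, and weights $\omega_c>0$, depending only on $(N,T,\kappa)$, with the following properties for large $N$ and all $v\in[s/4,s]$:

[1] $|\mathcal C|\lesssim1$ and $\sum_c\omega_c\lesssim1$.

[2] $\sum_c\omega_c\phi_v(c-m)\le1$ for all $m\in\mathbb R^T$.

[3] $\sum_c\omega_c\phi_v(c-m)\ge1-2N^{-3}$ whenever $|m|\le r$.

We call the points of $\mathcal C$ *types*. They allow the Gaussian panel to be generated in three stages:

1. Draw rows $x_1,\dots,x_N$ of a matrix with independent $N(0,\Sigma-2sI)$ columns.
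2. Independently give agent $i$ type $c$ with probability $\omega_c\phi_s(c-x_i)$.
3. Draw her history from the density $p_c=\phi_s(\cdot-c)$.

Indeed, [2] gives

$$\sum_c\omega_c\phi_s(c-x)p_c(y)=\phi_{2s}(y-x)\sum_c\omega_c\phi_{s/2}\Big(c-\frac{x+y}2\Big)\le\phi_{2s}(y-x).$$

An agent who receives no type draws from the normalized remainder of $\phi_{2s}(\cdot-x_i)$, so the representation is exact.

Let $n_c$ be the number of agents of type $c$, with mean $\lambda_c=\omega_c\sum_i\phi_{v_i-s}(c)$. Let $\xi=(n-\lambda)/\sqrt N$, and let $G$ be a centered Gaussian vector with the same covariance. Write $d_W$ for the Wasserstein-1 distance.

**Lemma 4.** $\operatorname{Var}(n_c)\le C\lambda_c$ for every $c$, and $d_W(\xi,G)\lesssim N^{-1/18}$.

Given counts $n$ that sum to $N$, the unlabeled panel has a law $Q_n$ that does not involve $\Sigma$. It is a shuffle of independent draws, $n_c$ of them from each $p_c$. Define $\Lambda(z)=\sum_i\phi_{v_i-s/2}(z)$, which measures how crowded the cloud is near $z$.

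**Lemma 5.** Fix $a_0>0$. Let $n$ and $\tilde n$ be count vectors that sum to $N$ and satisfy:

[1] $n_c=\tilde n_c=0$ whenever $\Lambda(c)<N^{2a_0}$.

[2] $\min(n_c,\tilde n_c)\ge\lambda_c/2$ whenever $\lambda_c\ge N^{a_0}$.

Then $\operatorname{TV}(Q_n,Q_{\tilde n})\lesssim\sum_c|n_c-\tilde n_c|/\sqrt{\Lambda(c)}$.

Near the center of the cloud, Lemma 4 makes the numerators in this bound small. At the edges the ratios are small for a different reason, namely that $\Lambda$ has heavier tails than $\lambda$. Combining the two gives the comparison we need.

**Lemma 6.** There are positive constants $\epsilon,a,N_0$ depending only on $\kappa$ such that the following holds for $N\ge N_0$ and $T\le\epsilon\log N$. Let $\Sigma$ and $\tilde\Sigma$ have eigenvalues in $[1/\kappa,\kappa]$.

[1] If they have the same pair profile, then $\operatorname{TV}(\mathbb P_\Sigma,\mathbb P_{\tilde\Sigma})\le N^{-a}$.

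[2] If all diagonal entries of both equal $v$, then

$$\operatorname{TV}(\mathbb P_\Sigma,\mathbb P_{\tilde\Sigma})\le N^{-a}+C\bigg(\sum_{k\ge1}\binom{T+k-1}{k}\frac{(\mu_k(\Sigma)-\mu_k(\tilde\Sigma))^2}{(v-2s)^{2k}}\bigg)^{1/2}. \tag{4}$$

### 3.4 Main Result

**Theorem 1.** Under Assumptions 1 and 2:

[1] Every profile statistic is learnable.

[2] Suppose shocks are Gaussian, there are no factors, $N\ge N_0$ and $T\le\epsilon\log N$. Then any two networks with the same pair profile satisfy

$$\operatorname{TV}(\mathbb P_\Sigma,\mathbb P_{\tilde\Sigma})\le N^{-a}.$$

Consequently, any test between the relabelings of the first network and the relabelings of the second has worst-case error probabilities that sum to at least $1-N^{-a}$.

With equal variances we can characterize learnability exactly, for any class of networks and any feature.

**Corollary 1.** Consider a class of pairs $(\Gamma,U)$ that satisfy Assumption 1 and have $\Sigma_{ii}=1$ for all $i$. Suppose the class is closed under relabeling, and let $\theta$ be a feature that does not depend on labels. The following are equivalent:

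[1] $\theta$ is learnable on the class.

[2] For any two sequences of members of the class with common sizes $N\to\infty$, if $\mu_k-\tilde\mu_k\to0$ for every $k\ge2$, then $\theta-\tilde\theta\to0$.

### 3.5 Discussion of Identification

The example in Section 2.4 shows that the order $\log N$ in Theorem 1 cannot be improved. It also shows that the presence of key players is not learnable.

For a second example, take $\Sigma=I+\rho A$ with $\rho$ small, where $A$ is the adjacency matrix either of a single ring or of $N/3$ disjoint triangles. Both covariances arise from (1), by (A.4) below, and their profiles agree. A short panel thus cannot tell a connected society from one split into isolated triples.

Part [1] of the theorem allows arbitrary factors, while part [2] holds even when factors are known to be absent. By the proof of Corollary 1, the learnable features of standardized networks are the same with and without factors. The factors affect only the speed of learning.

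## 4 Extensions and Special Cases

### 4.1 Nonnegative Peer Effects

Let $\bar v=N^{-1}\sum_iv_i$. The proof of Theorem 1 shows that $\bar v$ is learnable along with $\mu_1$.

**Proposition 1.** Suppose Assumption 1 holds and $\Gamma$ has nonnegative entries.

[1] $\mu_1-\bar v\ge\frac2{SN}\sum_{i,j}\Gamma_{ij}$, and $\mu_1=\bar v$ when $\Gamma=0$.

[2] If $\Gamma=\beta A$, where $A$ is doubly stochastic with entries at most $\bar a$, then $\beta_*=1-\sqrt{\bar v/\mu_1}$ satisfies

$$0\le\beta-\beta_*\le\frac{\bar a\,\beta^2(3-2\beta)}{2(1-\beta)}.$$

Part [1] yields a consistent test of the absence of peer effects, against all nonnegative alternatives whose total effect per agent is bounded away from zero. Part [2] brackets the endogenous effect under unknown heteroskedasticity. With $\beta=0.25$ and nine equally weighted mutual friends per agent, the learnable number $\beta_*$ is within $0.012$ of $\beta$.

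### 4.2 Time-Varying Covariates

Add a term $Bx_t$ to (1), where $B$ is unknown and $[B]_q$ is bounded. Let the observed $x_{it}$ be independent of one another, the shocks and the factors, with mean zero, variance one and bounded fourth moments. The average effect of raising everyone's covariate by one unit is $\tau=N^{-1}\mathbf 1'MB\mathbf 1$.

Each stacked vector $(y_t,\pm x_t)$ follows model (1) with $2N$ agents and a larger $S$. The two aggregate variances differ by exactly $2\tau$. Hence $\tau$ is learnable, and the upper bound in Theorem 2 below applies to it. Yu et al. (2022) estimate such total effects on unknown networks using knowledge of the average baseline outcome. Here the baseline may shift arbitrarily in every period.

## 5 Estimation of the Aggregate Variance

Lemmas 1 and 2 suggest the estimator

$$\hat\mu_1=\sum_{k=2}^K\pi_k\hat\mu_k. \tag{5}$$

Here $\hat\mu_k$ uses blocks of length $\lfloor T/k\rfloor$, and $K$ is the largest odd integer below a small multiple of $\sqrt{T\log T}$.

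Let $\mathcal R(N,T)$ be the minimax mean absolute error for $\mu_1$ over all models satisfying Assumptions 1 and 2.

**Theorem 2.** Let $R\ge1$. There are positive constants $c,C,\epsilon,N_0$, depending only on $(q,S,R)$, such that for $N\ge N_0$ and $2\le T\le\epsilon\log N$,

$$c\,(T\log T)^{-(1-q)/2}\le\mathcal R(N,T)\le C\,(T\log T)^{-(1-q)/2}.$$

The upper bound holds for all $2\le T\le(\log N)^{3/2}$, and (5) attains it once $T$ exceeds a constant.

Thus $T\to\infty$ is necessary as well as sufficient for uniform consistency. Without factors, the time average of $N^{-1}(\sum_iy_{it})^2$ has error of order $T^{-1/2}$, so a single factor strictly slows estimation.

The requirement $q<1$ cannot be dropped. With $q=1$, the class contains complete networks with $\Sigma=I+\theta\mathbf 1\mathbf 1'/N$. Under normality these are observationally equivalent to an empty network with one factor, as in Manski (1993).

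## 6 Discussion

A panel too short to reveal who is linked to whom still reveals how many pairs are correlated, and how strongly. This is enough to detect nonnegative peer effects and to measure their aggregate consequences in the presence of common shocks. In the Gaussian model it is all that the panel reveals.

The results have limits. They are asymptotic, and the constants in our proofs are far from sharp. The optimization in (3) does not grow with $N$, but it is nonconvex and we make no claim about its practical performance. The impossibility results use Gaussian shocks, and special distributions, such as discrete ones, may reveal more. Finally, the factors may be serially dependent but the shocks may not.

## A Proofs

### Preliminaries

We use the Efron–Stein, Gaussian Poincaré and sub-gamma maximal inequalities (Boucheron, Lugosi and Massart, 2013). We also use Schur's bound. For positive semidefinite $A$ and $B$, the eigenvalues of their entrywise product lie between $\lambda_{\min}(A)\min_iB_{ii}$ and $\lambda_{\max}(A)\max_iB_{ii}$.

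For random vectors $X,G$ in $\mathbb R^D$, let $\delta(X,G)$ be the supremum of $|\mathbb Ef(X)-\mathbb Ef(G)|$ over smooth Lipschitz $f$ whose partial derivatives of orders two and three are bounded by one. Convolving a 1-Lipschitz function with $N(0,h^2I)$, where $h\le1$, changes it by at most $h\sqrt D$ and bounds those derivatives by $Ch^{-2}$. Taking $h=\delta^{1/3}$ gives

$$d_W(X,G)\le C\sqrt D\,\delta(X,G)^{1/3}\qquad\text{when }\delta(X,G)\le1. \tag{A.1}$$

Suppose a random matrix $\tau$ satisfies $\mathbb E[X_jf(X)]=\sum_l\mathbb E[\tau_{jl}\partial_lf(X)]$ for all $j$ and all smooth Lipschitz $f$. Let $G\sim N(0,V)$ be independent of $(X,\tau)$. Differentiating $\mathbb Ef(\sqrt uX+\sqrt{1-u}\,G)$ in $u$ gives

$$\delta(X,G)\le\tfrac12\sum_{j,l}\mathbb E|\tau_{jl}-V_{jl}|. \tag{A.2}$$

### Lemma 1

*Proof.* Write $\mu=\mu_k^w$, which lies in $[0,\kappa^k]$ by Schur's bound. Put $D=b^k$ and $D_0=(b-2R)^k\ge2^{-k}D$. Define the 1-Lipschitz function

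$$H(Z)=\sup_W\Big|\,|P_WZ|/\sqrt{D_0}-\sqrt\mu\,\Big|,$$

where the supremum is over all subspaces $W_l$ of dimension $b-2R$.

**Step 1: The factors drop out.** Choose $V_l^0$ of dimension $b-R$ orthogonal to the rows of $L$ in block $l$. If $W_l\subset V_l^0$ for all $l$, then $P_WZ(Y)=P_WZ(E)$.

Taking $V_l=V_l^0$ shows that the square root of the min–max in (3) is at most $\sqrt\mu+H(Z(E))$. For any other $V_l$ we can choose $W_l\subset V_l\cap V_l^0$, so it is also at least $\sqrt\mu-H(Z(E))$. Hence

$$|\hat\mu_k^w-\mu|\le2\kappa^{k/2}H(Z(E)).$$

**Step 2: $Z(E)$ is nearly Gaussian.** The absolute row and column sums of $M$ and $\Sigma$ are bounded, and so are the fourth moments of the $e_{it}$. Condition on blocks $2,\dots,k$. Then $Z(E)$ is linear in the $Nb$ shocks of block 1. Each shock enters $D/b$ coordinates, with coefficients of $L^4$ norm at most $C^kN^{-1/2}$.

Replace these shocks one at a time by Gaussians of the same variance. By Taylor's theorem, the total cost in the distance $\delta$ is at most $C^kD^3N^{-1/2}$. The resulting array is conditionally Gaussian with covariance $I_b\otimes\mathcal V$, where

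$$\mathcal V_{\mathbf t,\mathbf t'}=\frac1N\sum_{i,j}w_iw_j\Sigma_{ij}\prod_{l=2}^ke_{it_l}e_{jt'_l},\qquad\mathbb E\mathcal V=\mu I .$$

An entry of $\mathcal V$ depends on at most $2kN$ shocks. Since different blocks are independent, resampling one shock $u_{mt}$ changes the entry in $L^2$ by at most

$$C^kN^{-1}\sum_{i,j}|\Sigma_{ij}|(|M_{im}|+|M_{jm}|)\le C^k/N.$$

By Efron–Stein, its variance is at most $C^k/N$. Apply (A.2) with $\tau=I_b\otimes\mathcal V$, and then (A.1). For a standard Gaussian array $\gamma$ this gives

$$d_W(Z(E),\sqrt\mu\,\gamma)\le C^kD^{3/2}N^{-1/6}.$$

If our bound on $\delta$ exceeds one, the lemma holds trivially after enlarging $C$.

**Step 3: The Gaussian case.** We have

$$|P_W\gamma|^2-D_0=(|\gamma|^2-D)-\big(|(I-P_W)\gamma|^2-(D-D_0)\big).$$

The first term has mean absolute value at most $\sqrt{2D}$. The second is a centered chi-square with $D-D_0\le2Rkb^{k-1}$ degrees of freedom.

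Each $W_l$ is specified by $2R$ unit vectors in $\mathbb R^b$. So the projections $P_W$ have a $1/D$-net in operator norm with log-cardinality $x\le Ck^2b\log b$. Passing to the net costs at most $|\gamma|^2/D$, which has mean one. The maximal inequality then gives

$$\mathbb E\sup_W\big||P_W\gamma|^2-D_0\big|\le C\big(\sqrt D+\sqrt{(D-D_0)x}+x\big)\le Ck^2\sqrt D\log b .$$

The last step uses $b\le\sqrt D$, which holds because $k\ge2$. Since $|z-1|\le|z^2-1|$ for $z\ge0$, we obtain $\mathbb EH(\sqrt\mu\,\gamma)\le C^kD^{-1/2}\log b$. Steps 1–3 together prove the lemma. □

### Lemma 2

*Proof.* For odd $K$, the function $\sin(K\arcsin z)$ is the polynomial

$$Kz-\frac{K(K^2-1)}{3!}z^3+\frac{K(K^2-1)(K^2-9)}{5!}z^5-\cdots$$

of degree $K$. On $[-1,1]$ its absolute value is at most $\min(1,K|z|)$. Define $\pi_k$ by

$$x-\sum_{k\ge2}\pi_kx^k=\frac\kappa K\sin\Big(K\arcsin\frac x\kappa\Big).$$

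Then $|\pi_k|\le K^{k-1}/k!$. For $|x|\le\kappa$, the right side is bounded in absolute value by $\min(\kappa/K,|x|)\le(\kappa/K)^{1-q}|x|^q$. Sum over the entries of $\Sigma$ and divide by $N$. □

### Lemma 3

*Proof.* Because $T=o(\log N)$, we have $C^T\lesssim1$ and $(C\log N/T)^T\lesssim1$. In particular, the ball $B$ of radius $2r$ has volume $\lesssim1$. For $X\sim N(0,vI_T)$ with $v\le\kappa$, the identity $\mathbb Ee^{|X|^2/4v}=2^{T/2}$ gives

$$\Pr(|X|>r)\lesssim N^{-4}. \tag{A.3}$$

Let $z_0=50r^2/s$ and $J=\lceil e^2z_0\rceil=O(\log N)$. Tchakaloff's (1957) theorem provides at most $\binom{T+2J}T\lesssim1$ points of $B$, with positive weights, that integrate every polynomial of degree at most $2J$ over $B$ exactly. The weights sum to the volume of $B$, which gives [1].

If $|m|\le3r$ and $c\in B$, then $z=|c-m|^2/2v\le z_0$. On $[0,z_0]$, the degree-$J$ Taylor polynomial of $e^{-z}$ has error at most $(ez_0/(J+1))^{J+1}\le N^{-4}$. Therefore

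$$\Big|\sum_c\omega_c\phi_v(c-m)-\int_B\phi_v(c-m)\,dc\Big|\lesssim N^{-4}.$$

The integral is at most one. By (A.3), it is at least $1-N^{-4+o(1)}$ when $|m|\le r$. If $|m|>3r$, then $|c-m|>r$ on $B$, and the sum is $\lesssim N^{-4}$. Dividing all weights by $1+N^{-3}$ gives [2] and [3]. □

### Lemma 4

*Proof.* Number the types, and let $F_c(x)$ be the sum of $\omega_d\phi_s(d-x)$ over types $d$ up to $c$, with $F_0=0$. Add independent standard normals $x_{i0}$. Give agent $i$ type $c$ when $F_{c-1}(x_i)<\Phi(x_{i0})\le F_c(x_i)$, where $\Phi$ is the normal distribution function. Her type is then a function of the Gaussian vector $\zeta_i=(x_{i0},x_i)$.

**Step 1: A variance bound.** Let $\Omega$ be the correlation matrix of $\Sigma-2sI$. Its eigenvalues lie in $[1/(2\kappa^2),2\kappa^2]$. By Schur's bound, so do those of all its entrywise powers.

Let $H_\alpha(\zeta_i)$ be the orthonormal Hermite polynomials in the standardized coordinates of $\zeta_i$. Polynomials with different multi-indices are uncorrelated, both within and across agents. For $\alpha\ne0$, the expectation $\mathbb EH_\alpha(\zeta_i)H_\alpha(\zeta_j)$ equals $\Omega_{ij}^{|\alpha|}$ if $\alpha$ does not involve $x_{i0}$, and $1\{i=j\}$ if it does. Expanding in this basis gives

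$$\operatorname{Var}\sum_if_i(\zeta_i)\le2\kappa^2\sum_i\operatorname{Var}f_i(\zeta_i)$$

for all square-integrable $f_i$. In particular, $\operatorname{Var}(n_c)\le C\lambda_c$.

**Step 2: Smoothing.** Fix a smooth function $\chi$ that rises from 0 to 1 on $[0,1]$ and is constant on either side. Let $h=N^{-1/9}$. Replace each indicator $1\{\Phi(x_{i0})\le F_c(x_i)\}$ by $\chi((F_c(x_i)-\Phi(x_{i0}))/h)$, and let $\xi^\circ$ be the resulting centered version of $\xi$.

Each replacement matters with probability at most $h$, so Step 1 gives $\mathbb E|\xi-\xi^\circ|^2\lesssim h$. Let $(G,G^\circ)$ be centered Gaussian with the joint covariance of $(\xi,\xi^\circ)$. Then $\mathbb E|G-G^\circ|^2\lesssim h$ as well.

**Step 3: Normal approximation.** View $\xi_c^\circ$ as a function of $\zeta=(\zeta_1,\dots,\zeta_N)$. The first two derivatives of $F_c$ are $\lesssim1$, and the Hessian of $\xi_c^\circ$ is block diagonal. Hence

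$$|\nabla\xi_c^\circ|\lesssim h^{-1},\qquad\|\nabla^2\xi_c^\circ\|\lesssim h^{-2}N^{-1/2}.$$

Let $\zeta^*$ be an independent copy of $\zeta$, and set $\zeta^u=u\zeta+\sqrt{1-u^2}\,\zeta^*$. The Gaussian covariance identity states that

$$\operatorname{Cov}(f_1(\zeta),f_2(\zeta))=\int_0^1\mathbb E\big[\nabla f_1(\zeta^u)'\operatorname{Var}(\zeta)\nabla f_2(\zeta)\big]du .$$

So (A.2) applies to $\xi^\circ$ with

$$\tau_{cd}=\int_0^1\nabla\xi_c^\circ(\zeta^u)'\operatorname{Var}(\zeta)\nabla\xi_d^\circ(\zeta)\,du,$$

and $\mathbb E\tau=\operatorname{Var}(\xi^\circ)$. Each $\tau_{cd}$ is Lipschitz in $(\zeta,\zeta^*)$ with constant $\lesssim h^{-3}N^{-1/2}=N^{-1/6}$. By the Poincaré inequality its standard deviation is $\lesssim N^{-1/6}$.

Now (A.1) and (A.2) give $d_W(\xi^\circ,G^\circ)\lesssim N^{-1/18}$. Since $\sqrt h=N^{-1/18}$, Step 2 completes the proof. □

### Lemma 5

*Proof.* Write the symmetrized tensor product of signed densities as a product. It is bilinear, commutative and associative, and the $L^1$ norm is submultiplicative. In this notation $Q_n=\prod_cp_c^{n_c}$.

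If $p$ is a positive density and $\int f=0$, then for independent draws $X_j$ from $p$,

$$\|f\,p^m\|_1=\mathbb E\Big|\frac1{m+1}\sum_{j=0}^m\frac fp(X_j)\Big|\le\Big(\frac1{m+1}\int\frac{f(y)^2}{p(y)}dy\Big)^{1/2}.$$

Let $\Pi=\prod_cp_c^{\min(n_c,\tilde n_c)}$. Both $Q_n$ and $Q_{\tilde n}$ equal $\Pi$ times the same number of surplus factors. Replace the surplus factors by $p_0=\phi_s$ one at a time. It then suffices to show that

$$\|(p_c-p_0)\Pi\|_1\lesssim\Lambda(c)^{-1/2}\qquad\text{whenever }\Lambda(c)\ge N^{2a_0}.$$

Any such $c$ has $|c|\le r$, since otherwise $\Lambda(c)\lesssim N^{-7}$. Fix $u\in[0,1]$ and put $z=uc$. Then $\Lambda(z)\ge\Lambda(c)$.

**Step 1: A well-populated type covers $z$.** We have

$$\phi_{v_i-s}(d)\,\phi_{s/2}(z-d)=\phi_{v_i-s/2}(z)\,\phi_{v_i^*}(d-m_i),$$

with $v_i^*\in[s/4,s/2]$ and $|m_i|\le|z|$. Lemma 3[3] therefore gives $\sum_d\lambda_d\phi_{s/2}(z-d)\ge\Lambda(z)/2$. Because $|\mathcal C|\lesssim1$, some type $d$ satisfies

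$$\Lambda(z)\lesssim\lambda_d\,e^{-|z-d|^2/s}.$$

For large $N$ this forces $\lambda_d\ge N^{a_0}$. So $\Pi$ contains at least $\lambda_d/2$ factors $p_d$.

**Step 2: Those draws hide a small move.** Let $f_u(y)=\partial_u\phi_s(y-uc)=s^{-1}c'(y-z)\phi_s(y-z)$. Completing the square gives

$$\int\frac{f_u(y)^2}{p_d(y)}dy=e^{|z-d|^2/s}\,\frac{s|c|^2+(c'(z-d))^2}{s^2}\lesssim e^{|z-d|^2/s}.$$

With Step 1 and the first display of the proof, this yields $\|f_u\Pi\|_1\lesssim\Lambda(z)^{-1/2}\le\Lambda(c)^{-1/2}$. Integrate over $u$, using $p_c-p_0=\int_0^1f_u\,du$. □

### Lemma 6

*Proof.* In both parts we may relabel so that $\Sigma$ and $\tilde\Sigma$ have the same diagonal. They then share $\lambda$ and $\Lambda$. Put $a_0=1/(1152\kappa^4)$. We first show that, along any sequence with $T=o(\log N)$,

$$\operatorname{TV}(\mathbb P_\Sigma,\mathbb P_{\tilde\Sigma})\le\operatorname{TV}(G,\tilde G)+N^{-a_0+o(1)}.$$

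**Step 1: Center and edges.** Call a type *central* if $|c|^2\le\log N/(18\kappa)$. Comparing Gaussian densities gives

$$Ne^{-\kappa|c|^2}\lesssim\Lambda(c),\qquad\lambda_c\lesssim\Lambda(c)\,e^{-|c|^2/(16\kappa^3)}.$$

So $N^{17/18}\lesssim\Lambda(c)$ for central types, and $\lambda_c\lesssim N^{-4a_0}\Lambda(c)$ for all others.

**Step 2: Coupling.** Couple $G$ and $\tilde G$ so that they differ with probability $\operatorname{TV}(G,\tilde G)$. Attach $n$ to $G$ and $\tilde n$ to $\tilde G$ by Lemma 4. We bound three further bad events.

- By Lemma 3[3] and (A.3), some agent has no type with probability $\lesssim N^{-2}$.
- A type with $\Lambda(c)<N^{2a_0}$ is not central, so it has $\lambda_c\lesssim N^{-2a_0}$. Hence condition [1] of Lemma 5 fails with probability $\lesssim N^{-2a_0}$.
- By Chebyshev's inequality, condition [2] of Lemma 5 fails with probability $\lesssim N^{-a_0}$.

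**Step 3: Summing over types.** For central $c$, Lemma 4 gives

$$\frac{\mathbb E\big[|n_c-\tilde n_c|\,1\{G=\tilde G\}\big]}{\sqrt{\Lambda(c)}}\lesssim N^{1/2-1/18-17/36}=N^{-1/36}.$$

For other $c$, the variance bound shows that this ratio is at most $C\sqrt{\lambda_c/\Lambda(c)}\lesssim N^{-2a_0}$. Lemma 5 and the convexity of total variation now prove the claim.

**Step 4: The Gaussian term.** The covariance between the type indicators of agents $i$ and $j$ depends only on $(v_i,v_j,\Sigma_{ij})$. Under [1], $G$ and $\tilde G$ therefore have the same law.

Under [2], the vector of type indicators has a Hermite expansion $\sum_\alpha f_\alpha H_\alpha(\zeta_i)$ whose coefficients are common to all agents and both models. So $G$ has the law of $\sum_{\alpha\ne0}f_\alpha G_\alpha$, with independent $G_\alpha\sim N(0,m_\alpha)$. Here $m_\alpha=1$ if $\alpha$ involves $x_{i0}$, and otherwise $m_\alpha=N^{-1}\sum_{i,j}\Omega_{ij}^{|\alpha|}$.

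All $m_\alpha$ lie in $[1/(2\kappa^2),2\kappa^2]$. The Kullback–Leibler divergence between the two Gaussian sequences is thus at most $C\sum_\alpha(m_\alpha-\tilde m_\alpha)^2$. There are $\binom{T+k-1}k$ multi-indices of degree $k$ that do not involve $x_{i0}$, and each has

$$m_\alpha-\tilde m_\alpha=\frac{\mu_k(\Sigma)-\mu_k(\tilde\Sigma)}{(v-2s)^k}.$$

Pinsker's inequality bounds $\operatorname{TV}(G,\tilde G)$ by the second term of (4).

Finally, take $a=a_0/2$. If no $(\epsilon,N_0)$ worked, there would be counterexamples with $N\to\infty$ and $T/\log N\to0$, contradicting what we have shown. □

### Theorem 1

*Proof.* Part [2] is Lemma 6[1]. We prove [1].

**Step 1: Reduction to power sums.** All triples $(v,v',x)$ in the profile lie in $[0,\kappa]^2\times[-\kappa,\kappa]$. Taking suprema over this box, $|\psi_g|\le C\sup|g|$. If $g$ vanishes for $|x|\ge h$, then $|\psi_g|\le Ch^{1-q}\sup|g|$.

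At uniformly small cost, we may therefore replace $g$ by $g\min(1,x^2/h^2)$. This function is $x$ times a continuous function, which we approximate uniformly by a polynomial. It thus suffices to estimate $N^{-1}\sum_{i,j}v_i^lv_j^m\Sigma_{ij}^k$ for $k\ge2$.

By polarization, it suffices to estimate $\mu_k^w$ with $w_i=w(v_i)$, where $w$ is a polynomial bounded by one on $[0,\kappa]$. Letting the approximation improve slowly enough with $\min(N,T)$ then gives a single consistent estimator.

**Step 2: Estimating the weights.** Let $Y_1=L_1+E_1$ consist of the first $T_1=\lfloor T/2\rfloor$ periods. Let $\hat L$ be its rank-$R$ truncated singular value decomposition. Then $\|\hat L-L_1\|\le2\|E_1\|$, so $\|\hat L-L_1\|_F^2\le8R\|E_1\|^2$.

If $u$ is the corresponding matrix of shocks, then $\|E_1\|^2\le C\|u'u\|_F$ and $\mathbb E\|u'u\|_F^2\le C(T_1N^2+T_1^2N)$. Hence $\mathbb E\|\hat L-L_1\|_F^2=o(NT_1)$.

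Let $\hat v_i$ be the mean square of row $i$ of $Y_1-\hat L$, truncated at $\kappa$. The mean square of row $i$ of $E_1$ has expectation $v_i$ and variance at most $C/T_1$. By the triangle inequality for row norms, $N^{-1}\sum_i\mathbb E|\hat v_i-v_i|\to0$ uniformly. In particular, $\bar v$ is learnable.

**Step 3: Conclusion.** Put $\hat w_i=w(\hat v_i)$. Then $|\mu_k^{\hat w}-\mu_k^w|\le C^kN^{-1}\sum_i|\hat w_i-w_i|$, which tends to zero in mean. Condition on the factors and on the first $T_1$ periods. Apply Lemma 1 to the remaining periods, with weights $\hat w$ and $b=\lfloor\min(T/2k,\log N)\rfloor$. Its bound tends to zero. □

### Corollary 1

*Proof.* Assume [2]. By Theorem 1, the sequence $(\mu_k)_{k\ge2}$ can be estimated uniformly consistently in the metric $\sum_k2^{-k}\min(1,|\mu_k-\tilde\mu_k|)$. Choose a member of the class whose distance from the estimate is within $1/N$ of the infimum. The choice can be made measurably from a countable dense set of power-sum sequences. Its distance from the truth tends to zero uniformly in probability, so by [2] its value of $\theta$ is uniformly consistent.

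Now suppose [2] fails. Along some sequence, $\mu_k-\tilde\mu_k\to0$ for all $k\ge2$ while $|\theta-\tilde\theta|$ stays bounded away from zero. Lemma 2 gives $\mu_1-\tilde\mu_1\to0$ as well. Moreover,

$$\frac{\mu_k-\tilde\mu_k}{(1-2s)^k}=\frac1N\sum_{i\ne j}(\Omega_{ij}^k-\tilde\Omega_{ij}^k).$$

This decays geometrically in $k$, uniformly in $N$, because $|\Omega_{ij}|\le1-1/(2\kappa^2)$ for $i\ne j$ and $N^{-1}\sum_{i,j}\Omega_{ij}^2\le C$.

By dominated convergence, the right side of (4) tends to zero for each fixed $T$. It therefore tends to zero along some sequence $T\to\infty$. Along that sequence no estimator of $\theta$ is uniformly consistent. □

### Proposition 1

*Proof.* Entrywise $M\ge I+\Gamma$. So $\Sigma_{ij}\ge\Gamma_{ij}\sigma_j^2+\Gamma_{ji}\sigma_i^2$ for $i\ne j$, and summing gives [1].

For [2], every column of $M$ and of $AM$ sums to $1/(1-\beta)$. Hence $\mu_1=N^{-1}\sum_j\sigma_j^2/(1-\beta)^2$. The entries of $AM$ are at most $\bar a/(1-\beta)$. Since $AM=A+\beta A(AM)$ and $A_{jj}=0$, its diagonal entries are at most $\beta\bar a/(1-\beta)$.

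It follows that each column of $M=I+\beta AM$ has squared norm between $1$ and

$$1+\frac{2\bar a\beta^2}{1-\beta}+\frac{\bar a\beta^2}{(1-\beta)^2}.$$

Averaging with weights $\sigma_j^2$ gives $(1-\beta)^2\le\bar v/\mu_1\le(1-\beta)^2+\bar a\beta^2(3-2\beta)$. Take square roots. □

### Theorem 2

*Proof.* We may assume that $T$ exceeds a large constant $T_0$. For smaller $T$, the upper bound holds because $\mu_1\le\kappa$, and the lower bound holds because $\mathcal R(N,T)\ge\mathcal R(N,T_0)$.

**Step 1: Upper bound.** Let $K$ be the largest odd integer below $\sqrt{c_0T\log T}$. By Lemmas 1 and 2, the risk of (5) is at most

$$CK^{q-1}+\sum_{k=2}^K\frac{K^{k-1}C^k}{k!}\Big[(2k/T)^{k/2}\log T+T^{3k/2}N^{-1/6}\Big].$$

We use $k^k\le e^kk!$ and the Cauchy–Schwarz bound $\sum_kz^k/\sqrt{k!}\le\sqrt2\,e^{z^2}$. The first part of the sum is then at most $CK^{-1}e^{CK^2/T}\log T$. For small $c_0$ this is at most $CK^{-1}T^{q/4}\log T\le CK^{q-1}$.

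The second part is at most $T^{CK}N^{-1/6}$. When $T\le(\log N)^{3/2}$ and $N$ is large, this is below $N^{-1/7}$ and so is negligible.

**Step 2: Matching power sums.** For the lower bound, reset $K=\lceil\log T\rceil$ and put $\rho^2=K/(18e^4T)$. For $j=1,\dots,2K$, define

$$\vartheta_j=\frac{(2j-1)\pi}{2K},\qquad z_j=\sin\vartheta_j,\qquad\nu_j=\frac{(-1)^{j+1}}{4K\sin^2(\vartheta_j/2)}.$$

Riesz's (1914) formula states that the derivative at zero of any trigonometric polynomial $f$ of degree at most $K$ equals $\sum_j\nu_jf(\vartheta_j)$. Applying it to powers of the sine gives

$$\sum_j\nu_jz_j=1,\qquad\sum_j\nu_jz_j^k=0\quad(2\le k\le K).$$

Next, $|z_j|\le2\sin(\vartheta_j/2)$, and $\sin(\vartheta_j/2)\ge(2j-1)/(2K)$ for $j\le K$. By symmetry and because $q<1$, we get $\sum_j|\nu_j|\le CK$ and $\sum_j|\nu_j||z_j|^q\le CK^{1-q}$.

Let $h=c_1\rho^{-q}K^{q-1}$, with $c_1$ small. We build symmetric matrices $\Delta^+$ and $\Delta^-$ with zero diagonal, using odd and even $j$ respectively. For each $j$, assign the value $\rho z_j$ to $\lfloor Nh|\nu_j|/2\rfloor$ pairs. Take the pairs consecutively from the list $\{i,i+l\}$ modulo $N$, ordered first by $l=1,2,\dots$ and then by $i$. Only $o(N)$ values of $l$ are needed, so the pairs are distinct.

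Each agent lies in at most $h|\nu_j|+4$ of the pairs used for $j$. Hence $[\Delta^\pm]_q\le Cc_1+8K\rho^q$, which we can make as small as we wish. Also,

$$\mu_k(\Delta^+)-\mu_k(\Delta^-)=h\rho^k\sum_j\nu_jz_j^k+O(K\rho^k/N).$$

The main term vanishes for $2\le k\le K$, and is at most $\rho^{k-1}$ in absolute value for $k>K$. For $k=1$, call the difference $\Theta$. It is positive and of order $h\rho$, that is, of order $(T\log T)^{-(1-q)/2}$.

**Step 3: Two models.** Every covariance matrix with $[\Sigma-I]_q$ small enough arises under Assumption 1. To see this, let $D$ be the diagonal part of $\Sigma^{-1/2}$, and set

$$\Gamma=I-D^{-1}\Sigma^{-1/2},\qquad U=D^{-2},\qquad M=\Sigma^{1/2}D. \tag{A.4}$$

The binomial series shows that $[\Sigma^{\pm1/2}-I]_q$ is small. So Assumption 1 holds with Gaussian shocks.

The first model has network covariance $\Sigma^+=(1+\Theta/N)I+\Delta^+$ and no factor. The second has network covariance $I+\Delta^-$ and one factor, which adds an independent $N(0,\Theta/N)$ time effect to all outcomes. Their aggregate variances differ by at least $\Theta$.

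In the second model, outcomes have total covariance $\tilde\Sigma=I+\Delta^-+(\Theta/N)\mathbf 1\mathbf 1'$. Both $\Sigma^+$ and $\tilde\Sigma$ have constant diagonal $v=1+\Theta/N$ and eigenvalues in $[1/2,2]$.

**Step 4: The models are hard to distinguish.** Apply Lemma 6[2] with $\kappa=2$, so that $v-2s\ge3/4$. We have $\mu_1(\Sigma^+)-\mu_1(\tilde\Sigma)=\Theta/N$. For $k\ge2$, the mean value theorem shows that adding $\Theta/N$ to the off-diagonal entries of $\Delta^-$ changes $\mu_k$ by at most $Ck(2\rho)^{k-2}/N$. With Step 2, this gives for all $k\ge1$

$$\frac{|\mu_k(\Sigma^+)-\mu_k(\tilde\Sigma)|}{(v-2s)^k}\le C\rho^{-2}(3\rho)^k\big(1\{k>K\}+K/N\big).$$

Now use $1\{k>K\}\le e^{4(k-K)}$, together with $\sum_{k\ge0}\binom{T+k-1}kz^k=(1-z)^{-T}\le e^{2zT}$ at $z=9e^4\rho^2=K/(2T)$. The sum in (4) is then at most

$$C\rho^{-4}e^K\big(e^{-4K}+K^2/N^2\big)\le C\big(T^{-1}+T^3K^2/N^2\big).$$

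For $T_0$ and $N_0$ large, the two randomly relabeled models are therefore within total variation distance $1/2$. Every estimator has mean absolute error at least $\Theta/4$ under some relabeling of one of them. □
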